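# ON THE POINTS AT WHICH WEAK SUBGRADIENTS REPRESENT THE DIRECTIONAL DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasimbeyli and Mammadov gave conditions under which the directional derivative of a nonconvex function at a given point is a supremum of weak subgradients. We bound the set of points at which this can happen with a nonlinear derivative. Let $F:\mathbb R^n\to\mathbb R$ be arbitrary, and let $k<n$. The points at which the formula holds and the lineality space of the derivative has dimension at most $k$ lie on countably many $k$-dimensional DC (difference of convex) surfaces. Each such surface is the exact set of validity of the formula for some minimum of finitely many convex functions. For $n\ge2$ we find a second restriction. At $\mathcal H^{n-1}$-almost every point where the formula holds and no classical subgradient exists, the lineality space is a hyperplane, and the lineality hyperplanes at nearby points of validity approach it with Hölder exponent $1/2$. This exponent is optimal. The covering by DC hypersurfaces fails in every infinite-dimensional separable Banach space.

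**Key words.** weak subdifferential, directional derivative, radial cone, DC surface, singular set

**AMS subject classifications.** 49J52, 26B25, 26B05, 90C26

**1. Introduction.** Weak subgradients, due to Azimov and Gasimov [4], make it possible to support an epigraph by a cone where no supporting hyperplane exists. Kasimbeyli and Mammadov [9, Theorems 4.5 and 4.7] used them to carry the max formula of convex analysis over to nonconvex functions, in the form

$$F'(x)(h)=\sup\{\langle x^*,h\rangle-c\|h\|:(x^*,c)\in\partial^wF(x)\}\quad\text{for all }h.\tag{1.1}$$

They also identified both sides with the radial epiderivative (see [7, 8]). Their principal hypothesis is

$$F(x+h)-F(x)\ge F'(x)(h)\quad\text{for all }h.\tag{1.2}$$

Related regularity conditions are studied in [5].

These results treat one point at a time, and (1.2) cannot be relaxed, because it follows from (1.1). The reach of the formula therefore depends on how many points can satisfy it. If (1.1) holds with a linear derivative, then that derivative is a classical subgradient and the norm term is not needed. The question is how large the set of the remaining points can be.

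For convex functions the answer is Zajíček's theorem [14]. The points at which the subdifferential has dimension at least $n-k$ lie on countably many $k$-dimensional DC surfaces. This is a second-order restriction; see also Alberti [1]. Menne and Santilli [11] proved second-order rectifiability for the points of an arbitrary closed set that are touched by balls from sufficiently many independent directions. For directionally differentiable Lipschitz functions there are first-order restrictions, such as those of Luiro [10], but no DC covering exists in general. The second-order results do not apply to our question. If (1.1) holds at a point without a classical subgradient, then no ball touches the epigraph there from outside.

We prove that Zajíček's conclusion nevertheless holds for every function $F:\mathbb R^n\to\mathbb R$, at the points where (1.1) is valid. Here $k<n$ bounds the dimension of the lineality space of $F'(x)$. Nothing is assumed at other points, and $F$ need not be measurable. The class of surfaces cannot be reduced, even for minima of finitely many convex functions. The proof compares the tangent cones at two points on the scale of the distance from one point to the lineality space at the other. This distance can be far smaller than the distance between the points, which is the source of the second-order information.

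For $n\ge2$, the points without a classical subgradient obey a further restriction. Up to an $\mathcal H^{n-1}$-null set they form concave creases. Near almost every such point, every other crease of codimension one on which (1.1) holds is almost parallel to the given one. The angle is at most a constant times the square root of the distance, and an example shows that the square root is optimal. The creases of a convex function obey no such rule. As a consequence, a continuous function satisfying (1.1) on two dense families of parallel hyperplanes, with different directions, is convex. One family does not suffice.

Section 2 contains definitions, elementary facts, and three examples that delimit the problem. Section 3 proves a decomposition theorem for the radial cones of an arbitrary set. The covering theorem, the angle estimate, and a counterexample in infinite-dimensional separable Banach spaces occupy section 4. Section 5 says what remains open.

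**2. Weak subdifferentials.** The space $\mathbb R^n$ carries the Euclidean norm. Unless otherwise stated, $F:\mathbb R^n\to\mathbb R$ is an arbitrary function. We call $F$ directionally differentiable at $x$ if

$$F'(x)(h)=\lim_{t\to0^+}\frac{F(x+th)-F(x)}t$$

exists and is finite for every $h$.

DEFINITION 2.1 (see [4]). *The weak subdifferential $\partial^wF(x)$ consists of the pairs $(x^*,c)\in\mathbb R^n\times\mathbb R_+$ such that*

$$F(x+h)-F(x)\ge\langle x^*,h\rangle-c\|h\|\quad\text{for all }h.$$

*The classical subdifferential is $\partial F(x)=\{x^*:(x^*,0)\in\partial^wF(x)\}$.*

DEFINITION 2.2. *Let $\mathcal A(F)$ be the set of points at which $F$ is directionally differentiable and (1.1) holds. For $x\in\mathcal A(F)$, the lineality space of $F'(x)$ is*

$$L_x=\{v:\ F'(x)(h+tv)=F'(x)(h)+tF'(x)(v)\ \text{ for all }h\in\mathbb R^n,\ t\in\mathbb R\}.$$

*We put*

$$\mathcal A_k(F)=\{x\in\mathcal A(F):\dim L_x\le k\},\qquad \mathcal N(F)=\{x\in\mathcal A(F):\partial F(x)=\emptyset\}.$$

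The set $L_x$ is a linear subspace on which $F'(x)$ is linear. The sufficiency part of the next lemma is the argument of [9, Theorem 4.3].

LEMMA 2.3. *Let $F$ be directionally differentiable at $x$. Then $x\in\mathcal A(F)$ if and only if $F'(x)$ is lower semicontinuous and (1.2) holds.*

*Proof.* Each function under the supremum in (1.1) is continuous and is at most $F(x+h)-F(x)$. This proves necessity.

Conversely, write $f=F'(x)$. Passing to the limit along rays in Definition 2.1 shows that the supremum is at most $f$. Fix a unit vector $h$ and a number $a<f(h)$. For unit vectors $u$,

$$(c+a)\langle h,u\rangle-c\|u\|=a-\tfrac12(c+a)\|u-h\|^2.$$

By lower semicontinuity, $f>a$ near $h$ and $f$ is bounded below on the unit sphere. Hence the displayed function is at most $f(u)$ when $c$ is large. By (1.2), $((c+a)h,c)\in\partial^wF(x)$. This pair contributes the value $a$ at $h$, and we let $a$ increase to $f(h)$. $\square$

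*Remark* 2.4. Lower semicontinuity is not listed in [9, Assumption 4.4], but it is needed for $n\ge2$. To see this, take the function equal to $\|h\|$ on one ray and to zero elsewhere. For locally Lipschitz $F$, the derivative is automatically continuous.

LEMMA 2.5. *We have $\mathcal N(F)\subset\mathcal A_{n-1}(F)$. If $x\in\mathcal A(F)$ and $L_x\supset\nu^\perp$ for a unit vector $\nu$, then*

$$F'(x)(h)=\langle p,h\rangle+\sigma|\langle\nu,h\rangle|\tag{2.1}$$

*for some $p\in\mathbb R^n$ and $\sigma\in\mathbb R$. In this case $x\in\mathcal N(F)$ if and only if $\sigma<0$.*

*Proof.* By (1.2), the elements of $\partial F(x)$ are exactly the linear minorants of $F'(x)$. For $v\perp\nu$ we have $F'(x)(v+t\nu)=F'(x)(v)+F'(x)(t\nu)$, and the last term is a linear combination of $t$ and $|t|$. All assertions follow. $\square$

DEFINITION 2.6. *Let $0\le k<n$. A $k$-dimensional DC surface is a set which, in some orthonormal coordinates, is the graph of a map $\mathbb R^k\to\mathbb R^{n-k}$ whose components are differences of Lipschitz convex functions. For $k=0$ it is a point. For $k=n-1$ it is called a DC hypersurface.*

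We recall Zajíček's theorem together with its short proof.

LEMMA 2.7 (see [14]). *If $G:\mathbb R^n\to\mathbb R$ is convex and Lipschitz and $0\le k<n$, then $\{x:\dim\partial G(x)\ge n-k\}$ is covered by countably many $k$-dimensional DC surfaces.*

*Proof.* Let $x$ belong to this set. Split the coordinates as $x=(z,t)\in\mathbb R^k\times\mathbb R^{n-k}$ so that the projection of $\partial G(x)$ to the second factor has nonempty interior. The projection then contains $q,q+\theta e_1,\dots,q+\theta e_{n-k}$ for some rational vector $q$ and rational $\theta>0$.

For $b$ in the projection, put $g_b(z')=\inf_{t'}\{G(z',t')-\langle b,t'\rangle\}$. At $z'=z$ the infimum is attained at $t'=t$. Thus $g_b$ is finite at one point, and so it is finite, convex, and Lipschitz everywhere. Moreover, $t_i=(g_q(z)-g_{q+\theta e_i}(z))/\theta$ for every $i$. There are countably many choices of the splitting, $q$, and $\theta$. $\square$

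The first example shows that $\mathcal N(F)$ can be dense.

*Example* 2.8. Enumerate the rationals as $q_1,q_2,\dots$. Let $I_j$ be the open interval with center $q_j$ and radius $2^{-j}\min\{1,|q_j-q_1|,\dots,|q_j-q_{j-1}|\}$. Almost every $s$ belongs to only finitely many $I_j$. Put $\omega(s)=\operatorname{sign}(q_j-s)$ for the largest such $j$, and $\omega(s)=0$ if there is none.

If $j>i$ and $I_j$ meets $(q_i-r,q_i+r)$, then $|q_j-q_i|\le2r$, so $I_j$ has length at most $2^{2-j}r$. The least such $j$ tends to infinity as $r\to0$. Hence $\omega(s)=\operatorname{sign}(q_i-s)$ outside a set of density zero at $q_i$.

The function $F(x)=\int_0^{x_1}\omega$ therefore has $F'(x)(h)=-|h_1|$ whenever $x_1$ is rational. Since $|\omega|\le1$, (1.2) holds there. Thus $\mathcal N(F)\supset\mathbb Q\times\mathbb R^{n-1}$.

The next two examples show that a DC covering requires both the inequality (1.2) and the existence of the limit defining $F'(x)$.

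*Example* 2.9. Let $\varphi\in C^1(\mathbb R)$ have a bounded derivative of infinite variation on every interval. The Lipschitz function $F(s,t)=-|t-\varphi(s)|$ is directionally differentiable everywhere, with nonlinear derivative on the graph of $\varphi$. This graph is not covered by countably many DC curves. Otherwise, by Baire's theorem, one of them would contain an arc of the graph, and the tangent of that arc would have finite variation.

*Example* 2.10. Let $Z\subset\mathbb R$ be any null set. We use the classical construction of a Lipschitz function that is nondifferentiable on $Z$ (compare [13]). Choose open sets $O_1\supset O_2\supset\dots\supset Z$, with $O_1$ of finite measure, such that

$$\int_{O_{j+1}}\operatorname{dist}(s,\mathbb R\setminus O_j)^{-1}\,ds\le2^{-j}.$$

Let $\theta$ be a primitive of the function equal to $(-1)^j$ on $O_j\setminus O_{j+1}$ and to zero elsewhere. For $s\in Z$, the chords of $\theta$ from $s$ to the two ends of its component in $O_j$ have slopes within $2^{1-j}$ of $(-1)^j$.

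Hence $F(x)=\theta(x_1)$ has lower Dini derivative $-|h_1|$ on $Z\times\mathbb R^{n-1}$. By the proof of Lemma 2.3, (1.1) holds on this set with the lower Dini derivative in place of $F'(x)$. The set can have Hausdorff dimension $n$.

**3. Radial cones.** The mechanism behind the covering theorem does not depend on the set being an epigraph, so we work with an arbitrary nonempty $U\subset\mathbb R^m$. Cones are not assumed to be convex.

DEFINITION 3.1. *For $u\in\operatorname{cl}U$, the closed radial cone and the adjacent cone (see [3, 9]) are*

$$R(U,u)=\operatorname{cl}\bigcup_{t>0}t(U-u),\qquad T^\flat(U,u)=\{w:\operatorname{dist}(u+tw,U)=o(t)\text{ as }t\to0^+\}.$$

*We call $u$ radially regular if these cones coincide.*

We always have $T^\flat(U,u)\subset R(U,u)$ and $U\subset u+R(U,u)$.

For a closed cone $K\subset\mathbb R^m$, put

$$\operatorname{rec}K=\{e:K+e\subset K\},\qquad\operatorname{lin}K=\operatorname{rec}K\cap(-\operatorname{rec}K),$$

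$$K^\#=\{\xi\in(\operatorname{lin}K)^\perp:\ \langle\xi,e\rangle<0\text{ for all }e\in\operatorname{rec}K\setminus\operatorname{lin}K\}.$$

LEMMA 3.2. *The set $\operatorname{rec}K$ is a closed convex cone, $\operatorname{lin}K$ is a subspace, and $K^\#$ contains a basis of $(\operatorname{lin}K)^\perp$.*

*Proof.* The set $\operatorname{rec}K$ is closed and stable under addition. It is stable under multiplication by $t>0$ because $K+te=t(K+e)$. This gives the first two assertions.

Put $L=\operatorname{lin}K$. Then $\operatorname{rec}K=L+Q$, where $Q=L^\perp\cap\operatorname{rec}K$ is a closed convex cone containing no line. The polar of $Q$ within $L^\perp$ therefore has nonempty interior in $L^\perp$. Its interior points are negative on $Q\setminus\{0\}$, so they belong to $K^\#$. $\square$

LEMMA 3.3. *If $x\in\mathcal A(F)$, then $(x,F(x))$ is a radially regular point of $\operatorname{epi}F$. Its radial cone is $K=\operatorname{epi}F'(x)$, and*

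$$\operatorname{lin}K=\{(v,F'(x)(v)):v\in L_x\}.$$

*Proof.* By Lemma 2.3, $K$ is closed and contains the radial cone. Directional differentiability shows that $K$ is contained in the adjacent cone. Hence the three cones coincide. Finally, $(v,a)\in\operatorname{lin}K$ means that $F'(x)(h+tv)=F'(x)(h)+ta$ for all $h$ and $t$. Taking $h=0$ and $t=1$ gives $a=F'(x)(v)$. $\square$

A vector of $K^\#$ need not be nonpositive on $K$, and $K$ may lie in no halfspace. The next theorem shows that such vectors still become supporting normals after a countable decomposition. Sorting points by rational data is a classical device in the theory of contingents [12]. What matters here is the choice of the scale $t$ at the end of the proof.

THEOREM 3.4. *Let $P$ be a set of radially regular points of $U\subset\mathbb R^m$, and write $K_u=R(U,u)$. For each $u\in P$, let a finite set $\Xi_u\subset K_u^\#$ be given. Then $P$ is a countable union of sets $P_j$ such that*

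$$\langle\xi,u'-u\rangle\le0\quad\text{for all }u,u'\in P_j\text{ and }\xi\in\Xi_u.\tag{3.1}$$

*Proof.* Fix $u\in P$ and put

$$B_u=\{e\in(\operatorname{lin}K_u)^\perp:\ \|e\|=1,\ \langle\xi,e\rangle\ge0\text{ for some }\xi\in\Xi_u\}.$$

This set is compact and disjoint from $\operatorname{rec}K_u$. So for each $e\in B_u$ there is $w\in K_u$ with $\operatorname{dist}(e+w,K_u)>0$. By compactness, there are a nonempty finite set $W'\subset K_u$ and a rational $\eta>0$ such that

$$\max_{w\in W'}\operatorname{dist}(e+w,K_u)>2\eta\quad\text{for all }e\in B_u.$$

Move each element of $W'$ by less than $\eta/2$ to a rational vector, and call the resulting set $W$. Then

$$\max_{w\in W}\operatorname{dist}(e+w,K_u)>\eta\quad\text{for all }e\in B_u.\tag{3.2}$$

Since $W'\subset T^\flat(U,u)$, there is also a rational $\rho>0$ such that

$$\operatorname{dist}(u+tw,U)\le\eta t\quad\text{for all }w\in W,\ 0<t\le\rho.\tag{3.3}$$

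Sort the points of $P$ by the triple $(W,\eta,\rho)$, and divide each class into countably many sets of diameter at most $\rho$. These are the sets $P_j$.

Suppose that (3.1) fails for some $u,u',\xi$. Then

$$u'-u=v+te,\qquad v\in\operatorname{lin}K_u,\quad e\in B_u,\quad0<t\le\rho.$$

Use the invariance of $K_u$ under translation by $v$, then the inclusion $U\subset u+K_u$, and then (3.3) at the point $u'$. For every $w\in W$ this gives

$$t\operatorname{dist}(e+w,K_u)=\operatorname{dist}(u'+tw,\,u+K_u)\le\operatorname{dist}(u'+tw,U)\le\eta t,$$

which contradicts (3.2). $\square$

COROLLARY 3.5. *Let $U\subset\mathbb R^m$ and $0\le k<m$. The radially regular points $u$ with $\dim\operatorname{lin}R(U,u)\le k$ are covered by countably many $k$-dimensional DC surfaces.*

*Proof.* Let $\Xi_u\subset K_u^\#$ be a basis of $(\operatorname{lin}K_u)^\perp$ consisting of unit vectors. By (3.1), the subdifferential of $\operatorname{dist}(\cdot,\operatorname{conv}P_j)$ at $u\in P_j$ contains $\Xi_u\cup\{0\}$. Now apply Lemma 2.7. $\square$

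The corollary applies in particular to epigraphs of set-valued maps between finite-dimensional spaces.

**4. Main results.** We first show that $F$ agrees on $\mathcal A(F)$ with countably many convex functions, each at least as singular as $F$ at the points concerned.

THEOREM 4.1. *Let $F:\mathbb R^n\to\mathbb R$. Then $\mathcal A(F)$ is a countable union of sets $E_j$ with the following property. There is a Lipschitz convex function $G_j:\mathbb R^n\to\mathbb R$ equal to $F$ on $E_j$, and for every $x\in E_j$ the set $\partial G_j(x)$ contains a simplex with affine hull*

$$\{p:\ \langle p,v\rangle=F'(x)(v)\text{ for all }v\in L_x\}.\tag{4.1}$$

*Proof.* Let $x\in\mathcal A(F)$ and $K=\operatorname{epi}F'(x)$. The vector $(0,1)$ belongs to $\operatorname{rec}K\setminus\operatorname{lin}K$, so every element of $K^\#$ has negative last coordinate. By Lemma 3.2, $K^\#$ contains a basis of $(\operatorname{lin}K)^\perp$ of the form $\{(p_i(x),-1)\}_i$. By Lemma 3.3, the points $p_i(x)$ are the vertices of a simplex with affine hull (4.1).

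Apply Theorem 3.4 to $\operatorname{epi}F$ and these bases. It divides $\mathcal A(F)$ into countably many sets $E_j$ such that

$$F(y)\ge F(x)+\langle p_i(x),y-x\rangle\quad\text{for all }x,y\in E_j\text{ and all }i.$$

After a further countable subdivision, the vectors $p_i(x)$ are bounded on each nonempty $E_j$. The function

$$G_j(y)=\sup_{x\in E_j}\max_i\{F(x)+\langle p_i(x),y-x\rangle\}$$

is then convex and Lipschitz. It equals $F$ on $E_j$ and has $p_i(x)\in\partial G_j(x)$ there. $\square$

THEOREM 4.2. *Let $0\le k<n$.*

(a) *For every $F:\mathbb R^n\to\mathbb R$, the set $\mathcal A_k(F)$ is covered by countably many $k$-dimensional DC surfaces. In particular, $\mathcal N(F)$ is covered by countably many DC hypersurfaces.*

(b) *For every $k$-dimensional DC surface $\Gamma$ there is a function $F$, the minimum of $2(n-k)$ Lipschitz convex functions, such that*

$$\mathcal A(F)=\mathcal A_k(F)=\mathcal N(F)=\Gamma.$$

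*Proof.* (a) The affine space (4.1) is a translate of $L_x^\perp$. Thus $\dim\partial G_j(x)\ge n-k$ on $E_j\cap\mathcal A_k(F)$, and Lemma 2.7 applies. The last assertion follows from Lemma 2.5.

(b) Write $\Gamma=\{(z,t):t=\varphi(z)\}$, where $\varphi_i=\varphi_i^+-\varphi_i^-$ and the functions $\varphi_i^\pm$ are Lipschitz and convex. Put $\psi=\sum_i(\varphi_i^++\varphi_i^-)$ and

$$F(z,t)=\psi(z)-\|t-\varphi(z)\|_\infty=\min_{i,\pm}\{\psi(z)\pm(t_i-\varphi_i(z))\}.$$

The functions under the minimum are convex, and they all agree at any $x\in\Gamma$. Hence $F'(x)$ is the minimum of their directional derivatives, and (1.2) is inherited from them. By Lemma 2.3, $x\in\mathcal A(F)$.

Since $F'(x)(0,\tau)=-\|\tau\|_\infty$, there is no classical subgradient at $x$. For the same reason $L_x$ contains no nonzero vector $(0,\tau)$, so $\dim L_x\le k$.

If $x=(z,t)\notin\Gamma$, take $h=(0,2(\varphi(z)-t))$. Then $F(x+h)=F(x)$ and $F'(x)(h)>0$, so (1.2) fails. $\square$

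*Remark* 4.3. Suppose that a point satisfies only [9, Assumption 4.4], so that $F'(x)$ need not be lower semicontinuous. Lemma 3.3 then holds with $F'(x)$ replaced by its lower semicontinuous hull, which is finite and is the radial epiderivative. Theorems 4.1 and 4.2(a) extend to such points, with the same proofs, if $L_x$ and (4.1) are defined by this hull.

By Theorem 4.2, a set is covered by countably many sets $\mathcal N(F_j)$ if and only if it is covered by countably many DC hypersurfaces. For convex functions, countably many singular sets can be merged by summing a series. We now show that the sets $\mathcal N(F)$ cannot in general be merged. Below, $\mathcal H^{n-1}$ denotes Hausdorff measure, and tangent hyperplanes are regarded as linear subspaces.

LEMMA 4.4. *Let $n\ge2$, and let $\Gamma$ be the graph of a Lipschitz function $\varphi:\mathbb R^{n-1}\to\mathbb R$, parametrized by $\gamma(z)=(z,\varphi(z))$. For $\mathcal H^{n-1}$-almost every $x=\gamma(z)\in\mathcal A(F)$, the tangent hyperplane $T_x\Gamma$ exists and is contained in $L_x$. Moreover, if $x\in E_j$, then*

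$$F'(x)(D\gamma(z)\zeta)=\langle\nabla(G_j\circ\gamma)(z),\zeta\rangle\quad\text{for all }\zeta\in\mathbb R^{n-1}.\tag{4.2}$$

*Proof.* By Rademacher's theorem, we may assume that $\gamma$ and all $G_j\circ\gamma$ are differentiable at $z$. Let $x\in E_j$ and $p\in\partial G_j(x)$. The function $G_j\circ\gamma-\langle p,\gamma\rangle$ has a minimum at $z$, so

$$\langle p,D\gamma(z)\zeta\rangle=\langle\nabla(G_j\circ\gamma)(z),\zeta\rangle.$$

Thus differences of elements of $\partial G_j(x)$ are orthogonal to $T_x\Gamma$. By Theorem 4.1 their span contains $L_x^\perp$, and hence $T_x\Gamma\subset L_x$. Choosing $p$ in (4.1) gives (4.2). $\square$

THEOREM 4.5. *Let $n\ge2$ and $F:\mathbb R^n\to\mathbb R$. For $\mathcal H^{n-1}$-almost every $x\in\mathcal N(F)$, the space $L_x$ is a hyperplane and there is a constant $C$, depending on $F$ and $x$, such that*

$$\operatorname{dist}(v,L_x)\le C\left(\|y-x\|+\operatorname{dist}(y-x,L_x)^{1/2}\right)\tag{4.3}$$

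*for every $y\in\mathcal A(F)$ with $\dim L_y\ge n-1$ and every unit vector $v\in L_y$. In particular, the left side is $O(\|y-x\|^{1/2})$.*

*Proof.* There are three parts. Part A selects the point $x$. Part B bounds $F$ from above by a concave wedge plus a quadratic error, on most lines near $x$ in each of $n$ fixed directions. Part C compares this bound with the affine minorant that $F$ has on $y+L_y$.

A. By Theorems 4.1 and 4.2, it suffices to consider $x\in\mathcal N(F)\cap E_j\cap\Gamma$ for one index $j$ and one DC hypersurface $\Gamma$. Parametrize $\Gamma$ by $\gamma(z)=(z,\varphi(z))$, where $\varphi=\varphi^+-\varphi^-$ with $\varphi^\pm$ Lipschitz and convex. Put $\psi=G_j\circ\gamma$.

If $\Lambda$ is a Lipschitz constant of $G_j$, then $G_j$ is a supremum of affine functions $a(z)+bt$ with $|b|\le\Lambda$. So $\psi+\Lambda(\varphi^++\varphi^-)$ is a supremum of the convex functions $a+(\Lambda+b)\varphi^++(\Lambda-b)\varphi^-$. Hence $\psi$ is a difference of convex functions.

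Choose $\theta>0$ with $\theta\operatorname{Lip}\varphi\le1/2$. In $\mathbb R^{n-1}$ put $b_i=\theta e_i$ for $i<n$ and $b_n=0$, and define

$$d_i=(b_i,1),\qquad\pi_i(z,t)=z-tb_i\qquad(1\le i\le n).$$

The vectors $d_i$ form a basis of $\mathbb R^n$, and $\ker\pi_i=\mathbb Rd_i$. We have $\|\pi_i\gamma(z)-\pi_i\gamma(z')\|\ge\|z-z'\|/2$. Thus $\pi_i$ is bi-Lipschitz on $\Gamma$, and $d_i$ is nowhere tangent to $\Gamma$.

After discarding a null set, Lemmas 2.5 and 4.4 give $L_x=T_x\Gamma$, the identity (4.2), and (2.1) with $\sigma<0$. Since $d_i\notin L_x$, there are rational numbers $\mu_1,\dots,\mu_n$ and rational $\kappa,\rho>0$ such that

$$F(x+sd_i)\le F(x)+\mu_is-\kappa|s|\quad\text{for }|s|\le\rho,\ 1\le i\le n.\tag{4.4}$$

There are countably many choices of these numbers. Fix one, let $E$ be the set of remaining points satisfying (4.4), and put $Z_i=\operatorname{cl}\pi_i(E)$.

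We use the Lebesgue density theorem and Alexandrov's theorem that a convex function has a second-order expansion almost everywhere [6]. They show that, outside an $\mathcal H^{n-1}$-null set, each $x=\gamma(z_0)\in E$ has these properties:

- $\pi_ix$ is a density point of $Z_i$ for every $i$;
- $\varphi$ and $\psi$ differ from their first-order expansions at $z_0$ by $O(\|z-z_0\|^2)$.

Measurability of $E$ is not needed, because the sets $Z_i$ are closed. Fix such a point, and translate so that $x=0$ and $F(0)=0$.

B. Define linear functionals

$$\ell(z,t)=t-\langle\nabla\varphi(0),z\rangle,\qquad\lambda(z,t)=\langle\nabla\psi(0),z\rangle,\qquad\lambda_i=\lambda+\frac{\mu_i-\lambda(d_i)}{\ell(d_i)}\,\ell.$$

Here $\ker\ell=L_0$, $\|\ell\|\ge1$, and $1/2\le\ell(d_i)\le3/2$.

Let $w$ be close to $0$ with $\pi_iw\in\pi_i(E)$, and write $w=x'+sd_i$ with $x'\in E$. Since $\pi_i$ is bi-Lipschitz on $\Gamma$, both $\|x'\|$ and $|s|$ are $O(\|w\|)$. The expansions in part A give

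$$\ell(x')=O(\|w\|^2),\qquad F(x')=G_j(x')=\lambda(x')+O(\|w\|^2).$$

In particular, $s=\ell(w)/\ell(d_i)+O(\|w\|^2)$. Apply (4.4) at $x'$. We obtain constants $M,r_0>0$ such that, for every $i$,

$$F(w)\le\lambda_i(w)-\frac\kappa2|\ell(w)|+M\|w\|^2\quad\text{if }\|w\|<r_0\text{ and }\pi_iw\in\pi_i(E).\tag{4.5}$$

A point with $\pi_iw\in Z_i$ is a limit of points whose projections lie in $\pi_i(E)$. Consequently, every continuous minorant of $F$ satisfies the bound (4.5) whenever $\|w\|<r_0$ and $\pi_iw\in Z_i$.

By (4.2), $F'(0)$ and $\lambda_i$ agree on $L_0$. In view of (1.2) and (2.1), we may enlarge $M$ so that

$$F(y)\ge\lambda_i(y)-M|\ell(y)|\quad\text{for all }y\text{ and }i.\tag{4.6}$$

C. Let $y\in\mathcal A(F)$ with $y\ne0$, and let $H\subset L_y$ be a hyperplane. Put

$$r=\|y\|+|\ell(y)|^{1/2},\qquad D=\{h\in H:\|h\|\le r\},$$

and let $\tau$ be the norm of the restriction of $\ell$ to $H$. By (1.2) and (2.1), the function $q(w)=F(y)+F'(y)(w-y)$ is a continuous minorant of $F$. It satisfies

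$$q(y+h)+q(y-h)=2F(y)\quad\text{for }h\in H.\tag{4.7}$$

Since the $d_i$ form a basis, a unit normal $\nu$ of $H$ satisfies $|\langle\nu,d_i\rangle|\ge c_0$ for some $i$, where $c_0>0$ does not depend on $H$. Fix this $i$. A vector $h\in H$ can be written as $(\pi_ih,0)+td_i$, and then $|t|\le\|\pi_ih\|/c_0$. Thus $\pi_i:H\to\mathbb R^{n-1}$ has an inverse bounded independently of $H$.

The two maps $h\mapsto\pi_i(y\pm h)$ send $D$ into a ball of radius $O(r)$ about $0$, and they reduce measure by at most a fixed factor. Since $0$ is a density point of $Z_i$, the proportion of $h\in D$ for which both images lie in $Z_i$ tends to one as $y\to0$, uniformly in $H$. On the other hand, $|\ell(h)|\ge\tau r/2$ on at least a fixed positive proportion of $D$. So for small $y$ some $h\in D$ has both properties, and also $\|y\pm h\|\le2r<r_0$.

For this $h$ we have $|\ell(y+h)|+|\ell(y-h)|\ge\tau r$. Combining (4.7) with the bound (4.5) for $q$ gives

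$$2F(y)\le2\lambda_i(y)-\frac\kappa2\tau r+2M(\|y\|^2+\|h\|^2).$$

By (4.6), it follows that $\kappa\tau r/2\le6Mr^2$, that is, $\tau\le12Mr/\kappa$.

Every unit vector $v\in L_y$ lies in such a hyperplane $H$, and $\operatorname{dist}(v,L_0)\le|\ell(v)|\le\tau$. Since $|\ell(y)|=\|\ell\|\operatorname{dist}(y,L_0)$, this proves (4.3) for $y$ near $0$. For the remaining $y$ it suffices to enlarge $C$, because the left side of (4.3) is at most one. $\square$

The exponent $1/2$ cannot be increased, even for locally Lipschitz functions.

*Example* 4.6. Write $s=x_1$ and $t=x_n$. Put $\varphi_0=0$ and $\delta_0=0$, and for $j\ge1$ put

$$\varphi_j(s)=4^{-j}(2+\sin(2^js)),\qquad\delta_j=8^{-j}.$$

Define

$$g_j=\delta_j+\min\{-t,\ t-2\varphi_j(s)\},\qquad F=s^2+\sup_{j\ge0}g_j,\qquad\Gamma_j=\{t=\varphi_j(s)\}.$$

The $g_j$ have a common Lipschitz constant, so $F$ is locally Lipschitz. We claim that $F$ and its minorant $s^2+g_j$ have the same value and the same directional derivative at each point of $\Gamma_j$.

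First let $j\ge1$, so that $g_j=\delta_j-\varphi_j$ on $\Gamma_j$. If $i=0$ or $i>j$, then $g_i\le\delta_{j+1}-\varphi_j$ there. If $1\le i<j$, then $2(\varphi_i-\varphi_j)\ge4^{-i}/2\ge\delta_i$, which gives $g_i\le-\varphi_j$ there. Hence $F=s^2+g_j$ in a neighborhood of $\Gamma_j$.

For $j=0$, note that $g_i>g_0$ is possible only when $t>\frac34\,4^{-i}$, and then $g_i-g_0\le8^{-i}\le2t^{3/2}$. Thus $0\le F-(s^2+g_0)\le2|t|^{3/2}$, and the claim is proved.

Since $|\varphi_j''|\le1$, the function $s^2+g_j$ is the minimum of two smooth convex functions that agree on $\Gamma_j$ and have different gradients there. By Lemmas 2.3 and 2.5, every $y\in\Gamma_j$ belongs to $\mathcal N(F)$, and $L_y=T_y\Gamma_j$.

Now take any $x\in\Gamma_0$, and let $y_j=x+\varphi_j(s)e_n$. Then $\|y_j-x\|^{1/2}\le2^{1-j}$. By the double-angle formula, $|\cos(2^js)|\ge1/2$ for infinitely many $j$. For these $j$, the unit vector $v_j\in L_{y_j}$ parallel to $e_1+\varphi_j'(s)e_n$ satisfies

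$$\operatorname{dist}(v_j,L_x)\ge2^{-j-2}\ge\tfrac18\|y_j-x\|^{1/2}.$$

So the rate in Theorem 4.5 is attained at every point of a hyperplane.

COROLLARY 4.7. *Let $n\ge2$, and let $H_1\ne H_2$ be hyperplanes through the origin. For $i=1,2$, let $S_i$ be a dense subset of $\mathbb R^n$ that is a union of relatively open subsets of translates of $H_i$. If $S_1\cup S_2\subset\mathcal A(F)$, then $\mathcal H^{n-1}(\mathcal N(F))=0$. If, in addition, $F$ is continuous, then $F$ is convex.*

*Proof.* By Lemma 4.4, the points $y\in\mathcal A(F)$ with $H_i\subset L_y$ are dense for each $i$. At a point $x$ satisfying the conclusion of Theorem 4.5, the hyperplane $L_x$ would therefore contain both $H_1$ and $H_2$. This is impossible, so $\mathcal N(F)$ is null.

It follows that $F$ has classical subgradients on a dense set. The supremum of its affine minorants is then a finite convex function that agrees with $F$ on this set. If $F$ is continuous, the two functions agree everywhere. $\square$

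By Example 2.8, each of the sets $\{x_1\in\mathbb Q\}$ and $\{x_2\in\mathbb Q\}$ is contained in some $\mathcal N(F)$. By the corollary, their union is contained in none. Yet the union is the nondifferentiability set of the convex function $\sum_j2^{-j}(|x_1-q_j|+|x_2-q_j|-2|q_j|)$.

We finish with the role of the dimension. Definitions 2.1 and 2.2 make sense in a Banach space $X$, with $x^*\in X^*$. A DC hypersurface in $X$ is a set $\{z+(\varphi^+(z)-\varphi^-(z))e:z\in Y\}$, where $Y$ is a closed hyperplane, $e\notin Y$, and $\varphi^\pm$ are Lipschitz convex functions on $Y$. In $\mathbb R^n$ the set $\mathcal A_0(F)$ is countable. In infinite dimensions it can escape even the hypersurfaces. The construction uses a discrete form of the cubes familiar from Aronszajn's differentiability theory [2].

THEOREM 4.8. *Every infinite-dimensional separable real Banach space $X$ contains a nonempty compact set $S$ with the following properties.*

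(a) *The function $F=-\operatorname{dist}(\cdot,S)$ has $F'(x)(h)=-\|h\|$ for all $x\in S$ and $h\in X$. Consequently, $S\subset\mathcal A_0(F)\cap\mathcal N(F)$.*

(b) *Every continuous convex function on $X$ is Gâteaux differentiable on a residual subset of $S$. Consequently, $S$ is not covered by countably many DC hypersurfaces.*

*Proof.* Let $(v_j)$ be dense in the unit sphere, and choose $v_j^*\in X^*$ with $\|v_j^*\|=\langle v_j^*,v_j\rangle=1$. Choose unit vectors $w_j\in\bigcap_{i\le j}\ker v_i^*$, and put

$$u_{2j-1}=w_j,\qquad u_{2j}=w_j+\frac{v_j}{2j}.$$

Then $1/2\le\|u_m\|\le2$, and $\langle v_i^*,u_m\rangle\to0$ for each $i$. Take $\lambda_m>0$ decreasing so fast that $2\sum_{l>m}l^2\lambda_l\le\lambda_m/(4m)$. The set

$$S=\Big\{\sum_{m\ge1}\lambda_ma_mu_m:\ a_m\in\{0,1,\dots,m^2\}\Big\}$$

is a continuous image of a product of finite sets, and so it is compact.

(a) Suppose that the coefficient sequences of $x,y\in S$ first differ at the index $m$. Then $y-x=\lambda_m(bu_m+\zeta)$ with a nonzero integer $b$ and $\|\zeta\|\le1/(4m)$. Hence

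$$\|y-x\|\ge\frac{\lambda_m|b|}4,\qquad\frac{|\langle v_i^*,y-x\rangle|}{\|y-x\|}\le4|\langle v_i^*,u_m\rangle|+\frac1m.$$

It follows that $\langle v_i^*,y-x\rangle=o(\|y-x\|)$ as $y\to x$ in $S$.

A point $y\in S$ nearest to $x+tv_i$ satisfies $\|y-x\|\le2t$. Therefore

$$t\ge\operatorname{dist}(x+tv_i,S)\ge\langle v_i^*,x+tv_i-y\rangle=t-o(t).$$

Thus $F'(x)(v_i)=-1$ for every $i$. Since $F$ is 1-Lipschitz, $F'(x)=-\|\cdot\|$ and $(0,1)\in\partial^wF(x)$. This pair attains the supremum in (1.1). The function $-\|\cdot\|$ has trivial lineality space and no linear minorant, which proves (a).

(b) Let $G$ be continuous and convex. By compactness there is $\Lambda>0$ with $|G'(x)(h)|\le\Lambda\|h\|$ for all $x\in S$ and $h\in X$. Put

$$J_x(h)=G'(x)(h)+G'(x)(-h).$$

This is a seminorm in $h$, bounded by $2\Lambda\|h\|$, and it is upper semicontinuous in $x$. The function $G$ is Gâteaux differentiable at $x$ exactly when $J_x(v_i)=0$ for all $i$. So it suffices to show that, for each $i$ and $\varepsilon>0$, the closed set $\{x\in S:J_x(v_i)\ge\varepsilon\}$ has empty interior in $S$.

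Otherwise this set contains all points with some fixed initial coefficients $a_1,\dots,a_{m_0}$. There are arbitrarily large $j>m_0$ with $\|v_j-v_i\|\le\varepsilon/(4\Lambda)$. For such $j$, all those points satisfy

$$J_x(u_{2j-1})+J_x(u_{2j})\ge\frac{J_x(v_j)}{2j}\ge\frac\varepsilon{4j}.\tag{4.8}$$

If only $a_m$ varies, then $x$ runs through $m^2+1$ points of a line parallel to $u_m$. The numbers $J_x(u_m)$ are jumps of the monotone derivative of $G$ along this line, so their sum is at most $2\Lambda\|u_m\|\le4\Lambda$. Average (4.8) over $a_{2j-1}$ and $a_{2j}$, keeping the other coefficients fixed. We get $\varepsilon/(4j)\le8\Lambda/j^2$, which is false for large $j$.

Finally, the continuous convex function $z+te\mapsto\max\{\varphi^+(z),\varphi^-(z)+t\}$ is not Gâteaux differentiable at any point of the corresponding DC hypersurface. Each such hypersurface therefore meets $S$ in a relatively meager set, and Baire's theorem completes the proof. $\square$

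**5. Conclusions.** For any real function on $\mathbb R^n$, the weak subgradient formula (1.1) can hold with a nonlinear derivative only on countably many DC hypersurfaces. At every other point where it holds, the derivative is a classical subgradient. The same description holds in each lower dimension, and every DC surface occurs.

Where no classical subgradient exists and $n\ge2$, the creases also satisfy the angle estimate (4.3) at $\mathcal H^{n-1}$-almost every point, with optimal exponent. The covering theorem fails if (1.2) is dropped, if the directional derivative is replaced by the lower Dini derivative, or if $\mathbb R^n$ is replaced by an infinite-dimensional separable Banach space.

We have characterized the sets that are covered by countably many sets $\mathcal N(F)$. For the subsets of a single $\mathcal N(F)$, Theorems 4.2 and 4.5 give necessary conditions only, and a complete description is left open.
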